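# Information Sharing among Any Number of Competitors: An Exact Condition for Full Participation under Market Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms that pool their observations of demand shocks forecast better, but so do their rivals. Çelik, Çavdar and Pazour (2026) determined when two identical Cournot firms accept this trade. We work in their single-market model, with linear demand and quadratic costs, and allow any number of firms with arbitrary costs and detection probabilities. We prove that full participation is an equilibrium if and only if one explicit inequality per firm holds. The inequality involves neither the market size nor the shock magnitude, and it remains exact when nonnegativity constraints on output bind.

For $n$ identical firms with cost coefficient $c$ and demand slope $b$, full participation is an equilibrium at every detection probability exactly when $c\ge(\sqrt n-1)b/2$. With three or more identical firms, more frequent shocks can destroy full participation and can never create it, which reverses the duopoly conclusion. We also show that a better informed and less efficient firm is the first to withdraw, and we find the equilibrium platform size for identical firms with sufficiently weak signals.

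**Keywords:** information-sharing platform, Cournot competition, participation game, demand shocks.

## 1 Introduction

A firm that notices a demand surge early can expand before its competitors do. A platform that circulates such observations lets its members notice more surges, at the price of never noticing one alone. Membership is decided in advance, so each firm must compare these effects without knowing who will observe what.

Çelik, Çavdar and Pazour (2026), henceforth ÇÇP, model this decision as a two-stage game. Their main result says that two identical firms form a platform exactly when production is costly, detection is likely, or shocks are frequent, with an explicit threshold for each condition. For two firms that differ in one attribute, they identify the firm that blocks the platform. They explore the participation region under unequal detection probabilities numerically, and they do the same for all cases with three firms.

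An exact treatment of larger industries faces one main obstacle. A firm that leaves the platform competes against a group whose information differs from its own, even if all firms are identical. When shocks are large, one side may then produce nothing after seeing no signal. Profits become piecewise functions of the market size and the shock magnitude.

This paper removes that obstacle for a single market and makes four contributions.

First, we characterize full participation for any number of heterogeneous firms (Proposition 1). The key step is to show that binding output constraints never change the sign of a firm's gain from remaining in the full platform.

Second, we extend the three-part characterization of ÇÇP to $n\ge3$ identical firms (Proposition 2). The cost threshold becomes $(\sqrt n-1)b/2$, and the condition on the shock probability changes direction.

Third, we combine the two bottleneck results of ÇÇP into one result for $n$ firms (Proposition 3). We also give a sharp bound on the share of information that a firm can hold and still be sure to stay (Proposition 4).

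Fourth, for identical firms with weak signals, we show that full participation fails in a middle range of industry sizes (Proposition 5). For a fixed number of such firms, we determine all equilibrium platforms (Proposition 6).

Section 2 discusses earlier work and Section 3 states the model. Section 4 analyzes full participation, Section 5 treats industry size and partial platforms, and Section 6 concludes. The proofs are in the appendices.

## 2 Literature Review

Two lines of work are relevant: the theory of information exchange in oligopoly, and recent studies of voluntary platform membership.

### 2.1 *Information Sharing in Oligopoly*

Vives (1984), Gal-Or (1985) and Li (1985) show that Cournot sellers of a homogeneous product with linear costs prefer not to disclose information about common demand. Raith (1996) unifies much of this literature. Kirby (1988) studies quadratic costs and arrangements in which only contributors receive the pooled information, and she finds that sufficiently convex costs can make sharing profitable. Vives (1990) also studies exclusionary disclosure, and Currarini and Feri (2008) study networks of bilateral agreements.

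The idea that convex costs and reciprocal access support sharing belongs to these papers. So does the method of writing profit in terms of the mean and variance of output, which we use throughout. With conditionally independent Gaussian signals, pooling adds precisions. The detection model studied here behaves in that way only in the limit of weak signals, and its pooled precision otherwise exceeds the sum.

Most of this literature ignores nonnegativity constraints. Malueg and Tsutsui (1998) and Lagerlöf (2007) show that imposing them on prices or outputs can overturn standard conclusions. Jansen and Pollak (2015) consider duopolists who are informed only with some probability, but who choose what to disclose after observing it.

### 2.2 *Voluntary Participation in Platforms*

The closest work is ÇÇP, whose model we adopt. Their Propositions 1–4 all concern two firms in one market, and each is extended below.

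Liu and Rahimian (2026, Proposition 4.4) give an exact condition for full participation of $n$ symmetric firms with Gaussian signals and no production costs. Their participation region grows with $n$, and their main subject is the design of privacy noise. Tang et al. (2026) study core stability of data exchange when predictive accuracy determines market shares. Neither paper covers the detection model.

## 3 Problem Definition and Formulation

We use the single-market model of ÇÇP with a set of firms $\mathcal F=\{1,\dots,n\}$, where $n\ge2$.

### 3.1 *Market Environment*

A shock occurs with probability $\omega\in(0,1)$, and $X\in\{0,1\}$ is its indicator. Firm $i$ supplies $q_i\ge0$ at cost $c_iq_i^2$, where $c_i>0$. The price is
$$P=a+DX-b\sum_{i\in\mathcal F}q_i .$$
The market size $a$, the shock magnitude $D$ and the market sensitivity $b$ are positive. As in ÇÇP, the price is not truncated at zero.

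Given a shock, Firm $i$ detects it with probability $p_i\in(0,1)$, independently of the other firms. This probability is the firm's *information power*. There are no false alarms.

### 3.2 *Platform and Quantity Decisions*

In the first stage, firms choose simultaneously whether to join. Let $V\subseteq\mathcal F$ be the set of members. In the second stage, each member learns whether some member detected a shock, and each nonmember sees only its own signal. Firms then choose quantities. This quantity game has a unique Bayesian Nash equilibrium (Lemma 1), and $\Pi_i(V)$ denotes Firm $i$'s expected profit in it.

For a nonempty set $B$ of firms, let $s_B$ indicate that some firm in $B$ detects a shock. Define
$$p_B=1-\prod_{j\in B}(1-p_j),\qquad o_B=\frac{p_B}{1-p_B},\qquad \alpha_B=\frac{(1-\omega)p_B}{1-\omega p_B}.$$
We call $o_B$ the *detection odds* of $B$. We call $\alpha_B$ its *accuracy*, since it is the squared correlation of $s_B$ with $X$. For $B=\{i\}$ we write $o_i$ and $\alpha_i$.

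Costs enter through
$$g_i=\frac{b}{b+2c_i}\in(0,1),\qquad g_B=\sum_{j\in B}g_j,\qquad G=g_{\mathcal F}.$$
A more efficient firm has a larger $g_i$.

### 3.3 *Participation Decision*

A set $V$ is an equilibrium if no firm gains by changing its own membership. The empty set is always an equilibrium. The *participation gain* of Firm $i$ is
$$\Delta_i=\Pi_i(\mathcal F)-\Pi_i(\mathcal F\setminus\{i\}).$$
Full participation is an equilibrium exactly when $\Delta_i\ge0$ for all $i$. For $n=2$, this is the platform formation condition of ÇÇP.

## 4 Equilibrium Analysis of Full Participation

The rivals of Firm $i$ are summarized by
$$\beta_i=\alpha_{\mathcal F\setminus\{i\}},\qquad H_i=G-g_i,\qquad \varphi_i=\frac{g_iH_i}{1+G}.$$
Define the *reservation accuracy* of Firm $i$ by
$$\rho_i=\alpha_i\left(\frac{1+H_i(1-\beta_i)}{1+\varphi_i(1-\alpha_i\beta_i)}\right)^2. \tag{1}$$
Our main result says that a firm is willing to stay exactly when the platform is at least this accurate.

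**Proposition 1 (Characterization of full participation).** *For every $n\ge2$ and all parameter values in Section 3, $\Delta_i$ has the same sign as $\alpha_{\mathcal F}-\rho_i$. Hence full participation is an equilibrium if and only if*
$$\alpha_{\mathcal F}\ \ge\ \max_{i\in\mathcal F}\rho_i .$$
*In particular, whether it is an equilibrium depends on neither $a$ nor $D$.*

ÇÇP prove independence of $a$ and $D$ for two firms with equal information power, a case in which no constraint binds. In general, constraints can bind after a firm leaves. The proof shows that this happens only when the decision is already clear. If the remaining members are constrained, the departing firm strictly regrets leaving. If the departing firm is constrained, it strictly gains from leaving. In both cases (1) gives the right sign.

For $n=2$, Proposition 1 gives in closed form the regions that ÇÇP compute numerically. For two identical firms, it reduces to $\alpha_{\mathcal F}(1+g+g\alpha_1)^2\ge\alpha_1(1+2g)^2$. After denominators are cleared, this is the inequality behind their Proposition 1.

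### 4.1 *Homogeneous Firms*

Let $p_i=p$ and $c_i=c$ for all $i$, and put
$$g=\frac{b}{b+2c},\qquad K=\frac{1+ng}{1+g},\qquad L=1+(n-1)g,\qquad \psi=\frac LK,$$
$$z=\frac1{1-p},\qquad r=\sum_{k=0}^{n-2}z^k,\qquad S=\sum_{k=0}^{n-1}z^k .$$
The threshold for the shock probability comes from the polynomial
$$F(\tau)=S\big[\psi+\psi(1+r)\tau+r\tau^2\big]^2-(1+\tau)(1+S\tau)(L+r\tau)^2, \tag{2}$$
whose quartic terms cancel.

**Proposition 2 (Three or more homogeneous firms).** *Let $n\ge3$ and let the firms be homogeneous. Full participation is an equilibrium if and only if at least one of the following holds.*

*(i) **High cost:** $c\ge\dfrac{\sqrt n-1}{2}\,b$.*

*(ii) **High information power:** $S\ge K^2$.*

*(iii) **Low shock probability:** $S<K^2$ and $\omega\le\bar\omega:=1-\tau^*(1-p)/p$. Here $\tau^*$ is the positive root of $F$, which exists and is unique when $S<K^2$.*

*Moreover, if full participation is an equilibrium at some $p$, it is one at every larger $p$. If (i) fails, then for each $\omega$ full participation fails at all sufficiently small $p$, and there are values of $p$ for which $0<\bar\omega<1$.*

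At $n=2$, the constant in (i) equals $1/(2(1+\sqrt2))$, the constant of ÇÇP. Their third condition, however, is a *lower* bound on $\omega$. Among identical firms, the finding that frequent shocks encourage full participation is therefore special to duopoly.

One interpretation is as follows. A larger $\omega$ lowers the accuracy of every group. When $n\ge3$ and (i) fails, the remaining members have a large combined weight, $H_i>1$. Their reaction to a shock is what makes leaving unattractive, and lower accuracy weakens that reaction.

**Example.** Take $n=3$, $b/c=18$ and $p=0.18$. At $\omega=0.1$ we have $\alpha_{\mathcal F}\approx0.4227$ and $\rho_i\approx0.4171$, so all firms stay. At $\omega=0.9$ we have $\alpha_{\mathcal F}\approx0.0752$ and $\rho_i\approx0.0767$, so each firm prefers to leave.

### 4.2 *Heterogeneous Firms*

Every firm compares its reservation accuracy with the same number $\alpha_{\mathcal F}$. The bottleneck is therefore the firm with the largest $\rho_i$.

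**Proposition 3 (Participation bottleneck).** *Let $n\ge2$. Suppose that $p_i\ge p_j$ and $c_i\ge c_j$, with at least one inequality strict. Then $\rho_i>\rho_j$. In particular, $\Delta_i\ge0$ implies $\Delta_j>0$.*

This contains Propositions 3 and 4 of ÇÇP. It allows both asymmetries at once and places no restriction on the other firms. The proof needs no computer algebra.

The next result bounds a firm's share of the industry's detection odds.

**Proposition 4 (Sharp bound on information shares).** *Let $n\ge2$. If*
$$\frac{o_i}{\sum_{j\in\mathcal F}o_j}\le\left(\frac{1+g_i}{1+G}\right)^2, \tag{3}$$
*then $\Delta_i>0$ for all $\omega$, $a$ and $D$. If (3) fails, then for each $\omega$ we have $\Delta_i<0$ once all the odds $o_j$ are multiplied by a sufficiently small common factor.*

For example, consider firms with a common information power $p$ and arbitrary costs. Full participation is an equilibrium for every $p$ exactly when $1+G\le\sqrt n\,(1+\min_i g_i)$.

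## 5 Industry Size and Partial Platforms

### 5.1 *Effect of the Number of Firms*

Each additional member brings information, but also one more rival who acts on that information. With weak signals, these two effects dominate in different ranges of $n$.

**Proposition 5 (Failure at intermediate sizes).** *Consider homogeneous firms. Fix $b$, $c$, $\omega$ and $\delta\in(0,1)$, and let $n^*=\ln(1/p)/(2p)$. There is $p_0>0$ such that the following hold for all $p<p_0$ and all $n\ge2$.*

*(i) Full participation is an equilibrium if $n\le1/g^2$ or $n\ge(1+\delta)n^*$.*

*(ii) It is not an equilibrium if $1/g^2<n\le(1-\delta)n^*$.*

When $1/g^2\ge2$ and signals are weak, entry thus first destroys the full platform and later restores it.

### 5.2 *Platforms with Nonmembers*

When some firms stay outside, we need an assumption that keeps output constraints from binding. Either moderate shocks or weak signals suffice.

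**Proposition 6 (Size of equilibrium platforms).** *For homogeneous firms, let $k^*=\min\{n,\lfloor(1+2c/b)^2\rfloor\}$.*

*(i) If $\omega DG\le a$, every nonempty equilibrium has at least $k^*$ members. If also $c\ge(\sqrt n-1)b/2$, the equilibria are exactly $\emptyset$ and $\mathcal F$.*

*(ii) Fix any $n,a,b,c,D,\omega$. For all sufficiently small $p$, the nonempty equilibria are exactly the sets of size $k^*$.*

A platform with one member involves no sharing, so $k^*=1$ in (ii) means that no information is exchanged.

## 6 Summary

In a single market, full participation is an equilibrium exactly when the platform's accuracy reaches every firm's reservation accuracy. This holds for any number of firms, any costs and information powers, and any shock magnitude. The duopoly findings of ÇÇP on costs, information power and bottlenecks have counterparts for every $n$. Their finding on the shock probability reverses as soon as there are three identical firms.

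Two problems remain open. We classify partial platforms completely only for identical firms with weak signals. We also do not treat several markets, where a firm can move output between them in response to a signal.

## References

Çelik, B., Çavdar, B., and Pazour, J. (2026). Supply chain information sharing among competitors: Profit-based participation under market shocks. arXiv:2610.35681.

Currarini, S. and Feri, F. (2008). Information sharing networks in oligopoly. University of Innsbruck Working Paper 2008-13.

Gal-Or, E. (1985). Information sharing in oligopoly. *Econometrica*, 53:329–343.

Jansen, J. and Pollak, A. (2015). Strategic disclosure of demand information by duopolists: Theory and experiment. Max Planck Institute for Research on Collective Goods, Preprint 2015/9.

Kirby, A. J. (1988). Trade associations as information exchange mechanisms. *RAND Journal of Economics*, 19:138–146.

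Lagerlöf, J. N. M. (2007). Insisting on a non-negative price: Oligopoly, uncertainty, welfare, and multiple equilibria. *International Journal of Industrial Organization*, 25:861–875.

Li, L. (1985). Cournot oligopoly with information sharing. *RAND Journal of Economics*, 16:521–536.

Liu, Y. and Rahimian, M. A. (2026). Mechanism design for privacy-preserving information sharing in oligopoly competition. arXiv:2606.02348.

Malueg, D. A. and Tsutsui, S. O. (1998). Oligopoly information exchange when non-negative price and output constraints may bind. *Australian Economic Papers*, 37:363–371.

Monderer, D. and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*, 14:124–143.

Raith, M. (1996). A general model of information sharing in oligopoly. *Journal of Economic Theory*, 71:260–288.

Tang, Y. B., Song, J., Ray Chaudhury, B., and Mehta, R. (2026). The stability of data exchange in competitive markets. arXiv:2611.01468.

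Vives, X. (1984). Duopoly information equilibrium: Cournot and Bertrand. *Journal of Economic Theory*, 34:71–94.

Vives, X. (1990). Trade association disclosure rules, incentives to share information, and welfare. *RAND Journal of Economics*, 21:409–430.

## Appendix A. Equilibrium Quantity Decisions

Fix a platform $V$. Its *blocks* are $V$ itself, if nonempty, and the singletons outside $V$. The firms in block $B$ observe $s_B$. Write
$$\varepsilon=1-\omega,\qquad \kappa_i=\frac{b+c_i}{(b+2c_i)^2},\qquad u_B=\frac{\alpha_B}{1+g_B(1-\alpha_B)}\in(0,1),$$
$$\bar m=\frac{a+\omega D}{1+G},\qquad R^\circ=\frac{D}{1+\sum_Bg_Bu_B},$$
where sums over $B$ run over the blocks.

**Lemma 1.** *The quantity game has a unique equilibrium. It is characterized by $q_i=v_B/(b+2c_i)$ for $i\in B$, where*
$$v_B=\max\{0,\mathbb E[P\mid s_B]\},\qquad P=a+DX-\sum_Bg_Bv_B. \tag{4}$$
*Moreover, $\Pi_i(V)=\kappa_i\,\mathbb E[v_B^2]$ for $i\in B$.*

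*Proof.* We use the standard Cournot potential (Monderer and Shapley, 1996). With $Q=\sum_iq_i$, consider
$$\mathbb E\Big[(a+DX)Q-\tfrac b2Q^2-\sum_i\big(\tfrac b2+c_i\big)q_i^2\Big].$$
Each firm has two types, both of positive probability. So this is a strictly concave quadratic function of $2n$ quantities, and it has a unique maximizer on the nonnegative orthant.

Its derivative in the quantity of a type of Firm $i\in B$ is a positive multiple of $\mathbb E[P\mid s_B]-(b+2c_i)q_i$, which is that type's marginal profit. Each type's profit is strictly concave in its own quantity. Hence the equilibrium conditions are the optimality conditions of the potential, and these are (4).

Finally, $q_i\,\mathbb E[P\mid s_B]=(b+2c_i)q_i^2$, so $\Pi_i=(b+c_i)\mathbb E[q_i^2]$. ∎

For a random variable $Z$, define its *response* as $\langle Z\rangle=\mathbb E[Z\mid X=1]-\mathbb E[Z\mid X=0]$. Let $v_B^+$ and $v_B^-$ be the values of $v_B$ with and without a signal, and let $y_B^+$ and $y_B^-$ be those of $\mathbb E[P\mid s_B]$. Put
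$$m=\mathbb E P,\qquad R=\langle P\rangle,\qquad \xi_B=\langle v_B\rangle=p_B(v_B^+-v_B^-).$$
The following identities hold for any functions $v_B$ of $s_B$, with $P$ given by the second equation of (4):
$$m+\sum_Bg_B\,\mathbb Ev_B=a+\omega D,\qquad R+\sum_Bg_B\xi_B=D, \tag{5}$$
$$v_B^-=\mathbb Ev_B-\omega\xi_B,\qquad \mathbb E[v_B^2]=(\mathbb Ev_B)^2+\omega\varepsilon\,\frac{\xi_B^2}{\alpha_B}, \tag{6}$$
$$p_B(y_B^+-y_B^-)=\alpha_BR-g_B(1-\alpha_B)\xi_B. \tag{7}$$
Identity (5) follows by linearity, and (6) follows from $\Pr(s_B=1)=\omega p_B$.

For (7), let $Z_B=P+g_Bv_B$. This variable is independent of $s_B$ given $X$, and its response is $R+g_B\xi_B$. Also,
$$\Pr(X=1\mid s_B=1)-\Pr(X=1\mid s_B=0)=\alpha_B/p_B.$$
Therefore $p_B(y_B^+-y_B^-)=\alpha_B(R+g_B\xi_B)-g_B\xi_B$, which is (7).

Call a block *constrained* if $y_B^-<0$ in equilibrium.

**Lemma 2.** *The equilibrium has the following properties.*

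*(a) $0\le\xi_B\le u_BR$ for every block, and $R\ge R^\circ>0$.*

*(b) An unconstrained block has $\mathbb Ev_B=m$ and $\xi_B=u_BR$. A constrained block has $\omega\xi_B=\mathbb Ev_B\ge m$.*

*(c) At least one block is unconstrained.*

*(d) If no block is constrained, then $m=\bar m$ and $R=R^\circ$.*

*(e) If $\omega Du_B\le\bar m$ for every block, then no block is constrained.*

*Proof.* (a) The map $t\mapsto\max\{0,t\}$ is nondecreasing and 1-Lipschitz. Hence $v_B^+-v_B^-=\lambda_B(y_B^+-y_B^-)$ for some $\lambda_B\in[0,1]$. By (7),
$$\xi_B=\frac{\lambda_B\alpha_B}{1+\lambda_Bg_B(1-\alpha_B)}\,R,$$
and the coefficient of $R$ lies in $[0,u_B]$. Now (5) gives $R\ge R^\circ$, and the bounds on $\xi_B$ follow.

(b) By (7) and (a), $p_B(y_B^+-y_B^-)\ge u_BR>0$. So if $y_B^-\ge0$, then $v_B=\mathbb E[P\mid s_B]$ and $\lambda_B=1$. If $y_B^-<0$, then $v_B^-=0$, and the claim follows from (6) and $v_B\ge\mathbb E[P\mid s_B]$.

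(c) Suppose all blocks are constrained. Then all $v_B^-$ vanish, so $Z_B=a$ when $X=0$. Since $\langle Z_B\rangle>0$, we get $y_B^-=\mathbb E[Z_B\mid s_B=0]\ge a>0$, a contradiction.

(d) Substitute (b) into (5).

(e) Let $v_B$ be the function of $s_B$ with mean $\bar m$ and response $u_BR^\circ$. By (5), the resulting price has mean $\bar m$ and response $R^\circ$. By (7), $\mathbb E[P\mid s_B]=v_B$. By (6), $v_B^+\ge v_B^-\ge\bar m-\omega u_BD\ge0$. So this profile satisfies (4), and it is the equilibrium. ∎

## Appendix B. Proofs of the Participation Results

### B.1 *The General Criterion*

**Proof of Proposition 1.** Let $d=D/(1+G)$. Under full participation there is one block, and it is unconstrained by Lemma 2(c). Thus $v_{\mathcal F}$ has mean $\bar m$ and response $u_{\mathcal F}D/(1+Gu_{\mathcal F})=\alpha_{\mathcal F}d$.

Now let Firm $i$ leave, so that the blocks are $\{i\}$ and $J=\mathcal F\setminus\{i\}$. Drop the index $i$ from $g_i,H_i,\varphi_i,\alpha_i,\beta_i$. By Lemma 1 and (6),
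$$\frac{\Delta_i}{\kappa_i}=\bar m^2-(\mathbb Ev_i)^2+\omega\varepsilon\Big(\alpha_{\mathcal F}d^2-\frac{\xi_i^2}{\alpha}\Big). \tag{8}$$
Put $\xi^\circ=u_iR^\circ$. Substituting the values of $u_i$ and $u_J$ gives
$$\xi^\circ=\frac{u_iD}{1+gu_i+Hu_J}=\frac{\alpha D\,(1+H(1-\beta))}{(1+g)(1+H)-gH\alpha\beta}.$$
The last denominator equals $(1+G)(1+\varphi(1-\alpha\beta))$. Hence
$$(\xi^\circ)^2/\alpha=\rho_i\,d^2. \tag{9}$$

*Case 1: neither block is constrained.* Then $\mathbb Ev_i=\bar m$ and $\xi_i=\xi^\circ$. So $\Delta_i=\kappa_i\omega\varepsilon d^2(\alpha_{\mathcal F}-\rho_i)$.

In the remaining cases exactly one block $C$ is constrained, by Lemma 2(c). By (5) and Lemma 2(b), $\bar m$ is a weighted average of $m$ and $\mathbb Ev_C$, and $\mathbb Ev_C\ge m$. Therefore
$$m\le\bar m\le\mathbb Ev_C,\qquad \xi_C=\frac{\mathbb Ev_C}{\omega}\ge\frac{\bar m}{\omega}>d. \tag{10}$$

*Case 2: $C=J$.* From $\xi_i=u_iR$, (5) and (10),
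$$\xi_i=\frac{\alpha(D-H\xi_J)}{1+g}<\frac{\alpha(D-Hd)}{1+g}=\alpha d .$$
Also $0\le\mathbb Ev_i=m\le\bar m$. Since $\alpha<\alpha_{\mathcal F}$, equation (8) gives $\Delta_i>0$.

Since $R\ge R^\circ$, we have $\xi^\circ\le\xi_i<\alpha d$. By (9), $\rho_i<\alpha<\alpha_{\mathcal F}$. Both signs are positive.

*Case 3: $C=\{i\}$.* By (8) and (10),
$$\Delta_i/\kappa_i<\omega\varepsilon d^2(\alpha_{\mathcal F}-1/\alpha)<0 .$$
Block $J$ is unconstrained, so $R=(D-g\xi_i)/(1+Hu_J)$. The inequality $\xi_i\le u_iR$ then rearranges to $\xi_i\le\xi^\circ$. Thus $\xi^\circ>d$, and (9) gives $\rho_i>1/\alpha>\alpha_{\mathcal F}$. Both signs are negative. ∎

### B.2 *A Sufficient Condition*

Fix Firm $i$ and continue to drop its index. Define
$$M=\frac{\alpha_{\mathcal F}}{\alpha},\qquad x=1-\beta,\qquad r=\frac{o_{\mathcal F\setminus\{i\}}}{o_i},\qquad K=\frac{1+G}{1+g}.$$
For homogeneous firms, $r$ and $K$ agree with Section 4.1. Let $\tau_B=\alpha_B/(1-\alpha_B)=\varepsilon o_B$. The definitions give
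$$r\alpha x=\beta(1-\alpha),\qquad 1-\alpha\beta=x(1+r\alpha),\qquad 1+H=K(1+\varphi). \tag{11}$$
The condition $\alpha_{\mathcal F}\ge\rho_i$ reads
$$\sqrt M\,\big(1+\varphi(1-\alpha\beta)\big)\ \ge\ 1+Hx, \tag{12}$$
and the strict versions of the two inequalities are also equivalent.

**Lemma 3.** *(a) If $1+r\ge K^2$, then (12) holds strictly. In particular, it does so if $\sum_jo_j\ge K^2o_i$.*

*(b) If $\sum_jo_j<K^2o_i$, then for fixed $\omega$, (12) fails once all odds are multiplied by a sufficiently small common factor.*

*Proof.* (a) Let $J=\mathcal F\setminus\{i\}$. Since $1+o_B=\prod_{j\in B}(1+o_j)$, we have
$$1+\tau_{\mathcal F}=1+\tau_i+\tau_J+\tau_i\tau_J/\varepsilon>(1+\tau_i)(1+\tau_J).$$
Hence $\alpha_{\mathcal F}>\alpha+\beta-\alpha\beta$, which by (11) means $M>1+rx$.

By concavity of the square root,
$$\sqrt{1+rx}\ge1+(\sqrt{1+r}-1)x\ge1+(K-1)x.$$
By (11),
$$(1+rx)(1+r\alpha)=1+rx+r(\alpha+\beta-\alpha\beta)\ge1+r\ge K^2,$$
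so $\sqrt{1+rx}\,(1+r\alpha)\ge K$. The left side of (12) therefore exceeds
$$\sqrt{1+rx}+\varphi x\sqrt{1+rx}\,(1+r\alpha)\ \ge\ 1+(K-1)x+K\varphi x=1+Hx.$$
The second claim follows from $o_J\ge\sum_{j\ne i}o_j$.

(b) As the factor tends to zero, $\alpha,\beta\to0$ and $M\to\sum_jo_j/o_i<K^2$. The left side of (12) tends to a number below $K(1+\varphi)=1+H$, and the right side tends to $1+H$. ∎

### B.3 *Homogeneous Firms*

**Proof of Proposition 2.** We have
$$K^2-n=\frac{(n-1)(ng^2-1)}{(1+g)^2}. \tag{13}$$
So (i) is equivalent to $ng^2\le1$, and also to $n\ge K^2$. By Lemma 3 and Proposition 1, condition (i) is sufficient, and if it fails then full participation fails for small $p$.

Assume from now on that $ng^2>1$. Then $H=(n-1)g>(n-1)/\sqrt n>1$, so $L=1+H>2$.

Put $\tau=\varepsilon(z-1)$ and $\sigma=1+r$. Note that $S=1+zr$ and $\psi=1+\varphi$. We have
$$\alpha=\frac{\tau}{1+\tau},\qquad x=\frac1{1+r\tau},\qquad M=\frac{S(1+\tau)}{1+S\tau}.$$
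Squaring (12) and clearing denominators turns it into $F(\tau)\ge0$. Expanding (2) gives $F(\tau)=f_0+f_1\tau+f_2\tau^2+f_3\tau^3$, where
$$\begin{aligned}
f_0&=S\psi^2-L^2=\psi^2(S-K^2),\\
f_1&=2S\psi^2\sigma-(1+S)L^2-2Lr,\\
f_2&=S\psi^2\sigma^2+2S\psi r-SL^2-2Lr(1+S)-r^2,\\
f_3&=r\big[S\big(2\psi(\sigma-K)-r\big)-r\big].
\end{aligned}$$

*Step 1: if $S\le K^2$, then $(2-z)L>2$.* The claim is equivalent to $z-1<(H-1)/(H+1)$. Bernoulli's inequality gives $S\ge n+n(n-1)(z-1)/2$. With (13), this yields
$$z-1\le\frac{2(ng^2-1)}{n(1+g)^2}.$$
It therefore suffices to show that the following expression is positive:
$$\begin{aligned}
&n(H-1)(1+g)^2-2(ng^2-1)(H+1)\\
&\qquad=n(n-1)g^2(1-g)+n(n-4)g^2+(n-2)\big((n+1)g-1\big).
\end{aligned}$$
For $n\ge4$, the first and third terms are positive and the second is nonnegative. For $n=3$, the expression equals $(1-g)(6g^2+3g-1)$, which is positive because $1/3<g^2<1$.

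*Step 2: signs of the coefficients when $S\le K^2$.* Since $r\ge n-1$, we have $H\le rg$. Thus
$$\sigma-K=r-\frac{H}{1+g}\ge\frac{r}{1+g}.$$
Also $\psi/(1+g)=L/(L+g)>2/3$. So $2\psi(\sigma-K)-r>r/3$. Since $S>3$, we obtain $f_3>0$.

Next, substitute $S=1+zr$ and $\sigma=1+r$:
$$\frac{f_2-\sigma f_1/2}{r}=L^2\Big(1+\frac{z(r-1)}2\Big)-L\big(3+(2z-1)r\big)+2\psi(1+zr)-r.$$
Because $\psi>1$, the right side exceeds
$$r\Big[\frac z2(L-2)^2+L-1\Big]+L\cdot\frac{(2-z)L}{2}-3L+2 .$$
By Step 1, this in turn exceeds $(r-2)(L-1)\ge0$. Hence $f_1\ge0$ implies $f_2>0$.

If $S<K^2$, then $f_0<0$, and the sequence $f_0,f_1,f_2,f_3$ changes sign exactly once. By Descartes' rule of signs, $F$ has exactly one positive root $\tau^*$. For $\tau>0$, we then have $F(\tau)\ge0$ exactly when $\tau\ge\tau^*$. Since $\tau=(1-\omega)p/(1-p)$, this is the condition $\omega\le\bar\omega$.

If $S=K^2$, then $f_0=0$ and $S\psi^2=L^2$. So $f_1=Lr\big((2-z)L-2\big)>0$, and hence $f_2>0$. Thus $F(\tau)>0$ for every $\omega$.

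*Step 3: monotonicity in $p$.* Fix $\omega$. If $z\ge2$, then
$$1+r\ge2^{n-1}\ge(n+1)^2/4>K^2,$$
and (12) holds by Lemma 3(a).

For $1<z\le2$, use (11) to write (12) as $\Theta_1+\varphi\Theta_2\ge H$, where
$$\Theta_1=\frac{\sqrt M-1}{x},\qquad \Theta_2=\sqrt M\,(1+r\alpha).$$
We show that both functions are nondecreasing in $z$. Let
$$W=1+S\tau=\omega+\varepsilon z^n,\qquad U=r+\frac{z^{n-1}-1}{W}.$$
Using $M-1=zr/W$ and $1/x=\omega+\varepsilon z^{n-1}$, we find
$$\frac{M-1}{x}=\varepsilon r+\omega U,\qquad M(1+r\alpha)=\frac{S(1+\sigma\tau)}{1+S\tau}=1+U.$$
With $w=\varepsilon z^n/W\in(0,1)$ and $W\ge1$,
$$\begin{aligned}
z\frac{dU}{dz}&=z\frac{dr}{dz}+\frac{(n-1)z^{n-1}-nw(z^{n-1}-1)}{W}\\
&\ge(n-2)z^{n-2}+\min\{0,\,n-z^{n-1}\}.
\end{aligned}$$
This is positive, because $z^{n-2}(n-2-z)+n>0$ for $n\ge3$ and $1<z\le2$. So $U$ is increasing, and so is $\Theta_2^2=(1+U)(1+r\alpha)$.

Where $dM/dz\ge0$, the definition of $\Theta_1$ shows that its derivative is nonnegative, since $M>1$ and $1/x$ increases. Where $dM/dz<0$, the same conclusion follows from
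$$\Theta_1=\frac{\varepsilon r+\omega U}{1+\sqrt M}.$$
Hence, once (12) holds, it holds at every larger $p$.

*Step 4: conclusion.* As $p$ runs over $(0,1)$, $S$ increases from $n<K^2$ to infinity. So $S=K^2$ at a unique value $\bar p$. By Steps 2 and 3, full participation is an equilibrium for all $p\ge\bar p$, which is condition (ii). For $p<\bar p$, Step 2 shows that (iii) is necessary and sufficient.

Finally, (12) is strict at $p=\bar p$ and $\omega=1/2$. By continuity, $1/2\le\bar\omega<1$ for $p$ slightly below $\bar p$. ∎

### B.4 *Heterogeneous Firms*

**Proof of Proposition 3.** The assumptions give $\alpha_i\ge\alpha_j$, $\beta_i\le\beta_j$, $g_i\le g_j$ and $H_i\ge H_j$. They also give
$$(1+G)(\varphi_j-\varphi_i)=(g_j-g_i)(G-g_i-g_j)\ge0.$$
We next show that $\alpha_i\beta_i\ge\alpha_j\beta_j$. Let $\ell_k=-\ln(1-p_k)$. Then
$$\alpha_B=h\Big(\sum_{k\in B}\ell_k\Big),\qquad h(\ell)=\frac{\varepsilon(e^\ell-1)}{\omega+\varepsilon e^\ell}.$$
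The function $\ln h$ is concave, because its derivative
$$\frac{e^\ell}{e^\ell-1}-\frac{\varepsilon e^\ell}{\omega+\varepsilon e^\ell}$$
is decreasing. With $t=\sum_{k\ne i,j}\ell_k\ge0$, concavity gives
$$\frac{\alpha_i}{\alpha_j}=\frac{h(\ell_i)}{h(\ell_j)}\ge\frac{h(t+\ell_i)}{h(t+\ell_j)}=\frac{\beta_j}{\beta_i}.$$

So in (1), Firm $i$ has the weakly larger leading factor and numerator, and the weakly smaller denominator. The leading factor is strictly larger if $p_i>p_j$, and the numerator is strictly larger if $c_i>c_j$. Hence $\rho_i>\rho_j$, and Proposition 1 gives the last claim. ∎

**Proof of Proposition 4.** Inequality (3) says that $\sum_jo_j\ge K^2o_i$. Apply Lemma 3 and Proposition 1. ∎

### B.5 *Industry Size and Partial Platforms*

**Proof of Proposition 5.** The case $n\le1/g^2$ follows from (13) and Proposition 4. Assume $p\le1/2$, and let $\ell=-\ln(1-p)\in[p,2p]$. We use the bounds
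$$\varepsilon p\le\alpha\le p,\qquad \alpha_{\mathcal F}\le\min\{1,np\},\qquad \varphi<1,\qquad e^{-n\ell}\le x\le\varepsilon^{-1}e^{-(n-1)p}.$$
They show that (12) fails whenever
$$2\sqrt{\min\{n,1/p\}/\varepsilon}\ \le\ (n-1)g\,e^{-n\ell}. \tag{14}$$

If $n\le1/p$, the right side of (14) is at least $(n-1)ge^{-2}$. So (14) holds once $n\ge n_0$, where $n_0$ depends only on $g$ and $\omega$. For the finitely many $n$ with $1/g^2<n<n_0$, Lemma 3(b) shows that (12) fails for small $p$.

If $1/p<n\le(1-\delta)n^*$ and $p$ is small, then $n\ell\le\frac12(1-\frac\delta2)\ln(1/p)$. The right side of (14) is then at least $\frac g2\,p^{-1/2-\delta/4}$, which exceeds $2(\varepsilon p)^{-1/2}$ for small $p$. This proves (ii).

Finally, let $n\ge(1+\delta)n^*$ with $p$ small. The function $ne^{-np}$ decreases for $n\ge1/p$. Hence, uniformly in such $n$,
$$x\le\frac e\varepsilon\,p^{(1+\delta)/2}\le\frac12,\qquad Hx\le\frac e\varepsilon(1+\delta)\,n^*p^{(1+\delta)/2}=o(p^{-1/2}).$$
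Since $M\ge\beta/\alpha\ge1/(2p)$, inequality (12) holds for small $p$. ∎

**Proof of Proposition 6.** In both parts, Lemma 2(e) shows that no block of any configuration is constrained. In (i), the assumption gives $\omega D\le\bar m$. In (ii), every $u_B$ tends to zero with $p$.

Put $\Psi_B=u_B^2/\alpha_B$ and $A_B=g_Bu_B$. For a firm $i$ in block $B$, Lemmas 1 and 2 and (6) give
$$\Pi_i(V)=\kappa_i\left(\bar m^2+\frac{\omega\varepsilon D^2\,\Psi_B}{\big(1+\sum_{B'}A_{B'}\big)^2}\right).$$
Let $V\ne\emptyset$, $i\notin V$ and $V'=V\cup\{i\}$. Let $k=|V'|$ and $\Lambda=\sum_{j\notin V'}A_j$. Firm $i$'s gain from joining $V$ has the sign of
$$\sqrt{\frac{\Psi_{V'}}{\Psi_i}}-\frac{1+\Lambda+A_{V'}}{1+\Lambda+A_V+A_i}. \tag{15}$$

We claim that $A_{V'}\ge A_V+A_i$. Since $1/A_B=1/g_B+1/\tau_B+1/(g_B\tau_B)$, the Cauchy–Schwarz inequality gives
$$A_B=\min\big\{g_Bt_1^2+\tau_Bt_2^2+g_B\tau_Bt_3^2:\ t_1+t_2+t_3=1\big\}.$$
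Each of $g_B$, $\tau_B$ and $g_B\tau_B$ is superadditive over disjoint sets. So the minimum is superadditive too, which proves the claim.

The second fraction in (15) is therefore at least one and nonincreasing in $\Lambda$. At $\Lambda=0$, (15) is the comparison in Case 1 of the proof of Proposition 1 for the industry consisting of $V'$ alone. By Lemma 3(a) and (13), it is positive when $kg^2\le1$. Hence joining is strictly profitable whenever $2\le k\le1/g^2$, whatever the number of nonmembers.

Since $1/g^2=(1+2c/b)^2$, no nonempty set of size below $k^*$ is an equilibrium. If $c\ge(\sqrt n-1)b/2$, then $k^*=n$, and $\mathcal F$ is an equilibrium by Proposition 4. This proves (i).

For (ii), let $1/g^2<k\le n$. As $p\to0$,
$$\frac{\Psi_{V'}}{\Psi_i}\to\frac{k(1+g)^2}{(1+kg)^2}<1,$$
so (15) is negative for small $p$. Thus, for $2\le k\le n$, becoming the $k$-th member is strictly profitable if $k\le1/g^2$ and strictly unprofitable otherwise. A sole member is indifferent to leaving. The nonempty equilibria are therefore exactly the sets of size $k^*$. ∎
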